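# SURROGATE DUALITY AND LYAPUNOV TYPE THEOREMS FOR INFINITE SYSTEMS OF CONVEX SET FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a $w^*$-upper semicontinuous quasiconvex set function under infinitely many constraints which are convex in the sense of Morris and satisfy the Slater condition. For constraints depending continuously on a parameter in a compact metric space, surrogate duality always holds if and only if the space is countable. More generally, it holds whenever equicontinuity in the parameter fails at only countably many points. For bounded cone-convex constraints with values in $\ell_p$, $1<p<\infty$, it always holds if and only if $p>2$. Both results rest on Lyapunov type theorems for nonadditive set functions. We also disprove a conjecture of Kuroiwa, Lee and Suzuki on countable intersections of convex subfamilies.

*2020 Mathematics Subject Classification.* 49N15, 90C34, 26B25, 28B05, 46N10.

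*Key words and phrases.* Convex set function, surrogate duality, semi-infinite programming, Lyapunov convexity theorem.

## 1. Introduction

The measurable subsets of an atomless space have no linear structure, but a convex combination of two of them can be imitated by a sequence of finely mixed sets. Morris [13] used such sequences to define convex set functions and to obtain Lagrange duality. For the relation of this theory to ordinary convex analysis see [1, 18], and for set functions with values in ordered vector spaces see [11].

Kuroiwa, Lee and Suzuki [10] proved surrogate duality for a quasiconvex objective and finitely many convex constraints. Their proof needs one mixed set that serves all the constraints. They also conjectured that convexity of subfamilies survives countable intersections [10, Remark 2.7]. This raises the question of how far the duality theory extends beyond finite systems. In a vector space, the Slater condition is enough for any continuous family of convex constraints with a compact index set. For set functions, each constraint may demand its own fineness of mixing.

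For additive constraints, the question concerns Lyapunov's convexity theorem in infinite dimensions. Uhl [17] showed that an atomless measure of bounded variation in a reflexive space has a range with convex closure. Kadets and Schechtman [6] proved this without bounded variation in $c_0$ and in $\ell_p$, $1\le p<\infty$, $p\neq2$. See [9, 14, 15] for related results and [7] for applications to duality. These theorems depend on additivity. A convex set function can be unbounded and discontinuous, and need not have a real-valued $w^*$-upper semicontinuous extension to $[0,1]$-valued functions.

We prove the following for $w^*$-upper semicontinuous quasiconvex objectives under the Slater condition.

- Let convex constraints depend continuously on a point of a compact metric space. Surrogate duality holds if they are equicontinuous outside a countable set, and no uncountable Borel set can be allowed in its place (Theorem 5.2). Only convexity is assumed in the set variable, so the theorem of [10] is a special case.
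- Let the constraint be bounded and cone-convex, with values in a separable reflexive space. Surrogate duality holds if the norm is asymptotically smoother than a Hilbert norm in the sense of (4.1), and it can fail if the space contains some $\ell_p$ with $1<p\le2$ (Theorem 5.3). This decides the question for every $\ell_p$, $1<p<\infty$, and for every separable reflexive space with a $C^2$ norm. The resulting condition $p>2$ differs from the condition $p\ne2$ of the additive theory.

We use several known ideas. Convex extensions of set functions appear in [1, 18]. Perturbing a nonextreme point comes from Lindenstrauss [12], and comparing a quadratic gain with a loss of higher order underlies the martingale argument of [6, 14]. The new steps are an automatic semicontinuity property of the convex envelope (Theorem 3.3) and a way of returning from envelopes to the original set functions (Theorem 3.7).

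Section 2 fixes the definitions and disproves the conjecture. Section 3 treats envelopes, Section 4 the Lyapunov type theorems, and Section 5 duality.

## 2. Preliminaries

Throughout, $(X,\mathcal A,m)$ is an atomless probability space with $L_1$ separable. Sets are identified modulo null sets, so $\mathcal A$ is a complete separable metric space under $m(\Omega\triangle\Lambda)$. We write $\Omega^c=X\setminus\Omega$ and $\langle v,f\rangle=\int vf\,dm$. Finite sets count as countable. For $0<\theta\le 1/2$, put
$$K=\{f\in L_\infty\mid 0\le f\le1\},\qquad K_\theta=\{f\in K\mid\theta\le f\le1-\theta\},\qquad K^\circ=\bigcup_\theta K_\theta .$$
Unless a norm is mentioned, $K$ carries the $w^*$-topology. It is compact and metrizable, and the characteristic functions $\chi_\Omega$ are dense in it by Lyapunov's theorem. A *sign* is a measurable function with values $\pm1$. By density, $w^*$-null sequences of signs exist. Note that
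$$\|f-\chi_\Lambda\|_1=m(\Lambda)+\langle1-2\chi_\Lambda,f\rangle \tag{2.1}$$
is a continuous affine function of $f\in K$.

A *Morris sequence* for $(\alpha,\Omega,\Lambda)\in[0,1]\times\mathcal A\times\mathcal A$ is a sequence $\{\Gamma_n\}\subset\mathcal A$ with
$$\Omega\cap\Lambda\subset\Gamma_n\subset\Omega\cup\Lambda,\qquad \chi_{\Gamma_n}\xrightarrow{w^*}(1-\alpha)\chi_\Omega+\alpha\chi_\Lambda .$$
Such sequences always exist.

**Definition 2.1.** [10, 13] A function $G:\mathcal A\to\mathbb R$ is *convex* if
$$\limsup_n G(\Gamma_n)\le(1-\alpha)G(\Omega)+\alpha G(\Lambda)$$
along every Morris sequence for every $(\alpha,\Omega,\Lambda)$. It is *quasiconvex* if this holds with $\max\{G(\Omega),G(\Lambda)\}$ on the right. It is *$w^*$-usc* if $\chi_\Omega\mapsto G(\Omega)$ is upper semicontinuous. A subfamily $\mathcal S\subset\mathcal A$ is *convex* if every Morris sequence with $\Omega,\Lambda\in\mathcal S$ is eventually in $\mathcal S$.

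The formulation with subsequences in [10] is equivalent, because a subsequence of a Morris sequence is again one. The inclusion $\Gamma_n\subset\Omega\cup\Lambda$ is not imposed in [10]. Imposing it only weakens our hypotheses, and our counterexamples are valid with or without it.

**Theorem 2.2.** *Every closed subfamily of $\mathcal A$ is a countable intersection of convex subfamilies. Hence such an intersection need not be convex.*

*Proof.* The complement of a closed subfamily is a countable union of closed balls. By (2.1), the complement of a closed ball is convex. The closed subfamily $\{\emptyset,X\}$ is not convex. ∎

This disproves the conjecture of [10]. Its intended consequence, the convexity of nonstrict level sets of quasiconvex functions, also fails. If $m(\Omega)=1/2$, then strictly larger sets decreasing to $\Omega$ form a Morris sequence for $(0,\Omega,\Omega^c)$ which avoids $\{\Gamma\mid m(\Gamma)\le1/2\}$.

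The next example shows how irregular a convex set function can be.

**Example 2.3.** Let $f\in K$ take five values, each on a set of positive measure, and let $\chi_{E_n}\to f$ with distinct sets $E_n$. Put $G(E_n)=n$, and $G=0$ elsewhere. No Morris sequence converges to $f$, so each contains only finitely many different $E_n$. If one of them occurs infinitely often, then each of $\Omega,\Lambda$ that has positive weight equals it. Thus $G$ is convex, unbounded and discontinuous.

We need two classical theorems.

**Theorem 2.4.** (Nikodým; see [2, Theorem I.3.1]) *If a family of bounded finitely additive real measures on a $\sigma$-algebra is bounded at each set, then it is bounded in variation.*

**Theorem 2.5.** (Stegall [16]) *Let $Q$ be a nonempty closed bounded convex subset of a Hilbert space, and let $\Psi:Q\to\mathbb R$ be lower semicontinuous and bounded below. Then there are vectors $w$ of arbitrarily small norm such that $\Psi+\langle w,\cdot\rangle$ attains its minimum on $Q$.*

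## 3. Convex envelopes

We begin with two boundedness lemmas.

**Lemma 3.1.** *Every convex set function $G$ is bounded below.*

*Proof.* A sequence converging to $\Omega$ in $\mathcal A$ is a Morris sequence for $(0,\Omega,\Omega^c)$, so $G$ is upper semicontinuous. By Baire's theorem, some closed set $\{G\ge-k\}$ contains a ball, with center $\Omega_0$ and radius $\rho<1$, say. Fix $\alpha\in(0,\rho)$. By (2.1), each Morris sequence for $(\alpha,\Omega_0,\Lambda)$ is eventually in this ball. Hence $-k\le(1-\alpha)G(\Omega_0)+\alpha G(\Lambda)$ for all $\Lambda$. ∎

**Lemma 3.2.** *Let $H:K^\circ\to(-\infty,\infty]$ be convex, lower semicontinuous for $\|\cdot\|_\infty$, and finite at simple functions. Then $H$ is finite and $\|\cdot\|_\infty$-continuous.*

*Proof.* The set
$$B=\{x\in L_\infty\mid \|x\|_\infty\le\tfrac14,\ H(\tfrac12\pm x)\le H(\tfrac12)+1\}$$
is norm closed, convex and symmetric, and it absorbs every $\chi_E$. Its polar in $L_\infty^*$ is bounded by Theorem 2.4. By the bipolar theorem, $B$ contains a ball of some radius $\rho>0$ about $0$.

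Given $f\in K^\circ$, choose $\kappa\in(0,1)$ with $g_0=(f-\kappa/2)/(1-\kappa)\in K^\circ$. Choose a simple $g\in K^\circ$ with $\|g-g_0\|_\infty\le\kappa\rho/2$. Every function within $\kappa\rho/2$ of $f$ has the form $(1-\kappa)g+\kappa(\frac12+x)$ with $x\in B$. Thus the convex function $H$ is bounded above near $f$, and so it is continuous there. ∎

For a convex set function $G$, let $\widehat G:K\to(-\infty,\infty]$ be the supremum of all functions $c+\langle v,\cdot\rangle$, with $c\in\mathbb R$ and $v\in L_1$, such that $c+\langle v,\chi_\Omega\rangle\le G(\Omega)$ for all $\Omega$. Such functions exist by Lemma 3.1. The *envelope* $\widehat G$ is convex and $w^*$-lower semicontinuous, and $\widehat G(\chi_\Omega)\le G(\Omega)$. Every simple function in $K$ is a convex combination of characteristic functions, so Lemma 3.2 shows that $\widehat G$ is finite and norm continuous on $K^\circ$.

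The following decomposition will be used twice. For $f\in K_\theta$ and $0<s<\theta$, take a simple $g_s\in K_\theta$ with $\|f-g_s\|_\infty\le s^2$. Then
$$f=(1-s)g_s+se_s,\qquad\text{where } e_s\in K^\circ,\ \|e_s-f\|_\infty\le s. \tag{3.1}$$

**Theorem 3.3.** *Let $G$ be a convex set function.*

(i) *If $f\in K^\circ$ is simple, then $\widehat G(f)$ is the infimum of $\sum_jp_jG(\Gamma_j)$ over all finite convex combinations $\sum_jp_j\chi_{\Gamma_j}=f$.*

(ii) *If $f\in K_\theta$, $E\in\mathcal A$, $0<\rho\le\theta/4$, and $\{r_n\}$ is a $w^*$-null sequence of signs, then*
$$\limsup_n\widehat G(f+\rho\chi_Er_n)\le\widehat G(f).$$

*Proof.* For simple $f\in K$, let $G_0(f)$ denote the infimum in (i). Then $G_0$ is finite and convex, and $\widehat G\le G_0$.

Let $f=\sum_jp_j\chi_{\Gamma_j}$, and let $\{r_n\}$ be any $w^*$-null sequence of signs. For each pair $j,k$, the functions
$$\tfrac12(\chi_{\Gamma_j}+\chi_{\Gamma_k})+\tfrac12\chi_{\Gamma_j\triangle\Gamma_k}r_n$$
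are the characteristic functions of a Morris sequence for $(\frac12,\Gamma_j,\Gamma_k)$. Since $\sum_{j,k}p_jp_k\chi_{\Gamma_j\triangle\Gamma_k}=2f(1-f)$, their average with weights $p_jp_k$ is $f+f(1-f)r_n$. Apply the convexity of $G$ to each pair, and take the infimum over the representations of $f$. This gives
$$\limsup_nG_0\bigl(f+f(1-f)r_n\bigr)\le G_0(f). \tag{3.2}$$

(i) A simple $f\in K^\circ$ is an algebraic interior point of the domain of $G_0$ in the space of simple functions. By the Hahn–Banach theorem, there is a linear functional $\ell$ on that space with $G_0(g)\ge G_0(f)+\ell(g-f)$ for all simple $g\in K$. Applying (3.2) to $\pm r_n$, we get $\ell(f(1-f)r_n)\to0$ for every $w^*$-null sequence of signs.

Put $\nu(E)=\ell(f(1-f)\chi_E)$, and suppose that $m(E_n)\to0$. Redefine $r_n$ on $E_n$, once as $1$ and once as $-1$. We obtain two $w^*$-null sequences of signs with difference $2\chi_{E_n}$, so $\nu(E_n)\to0$. Therefore $\nu$ is countably additive and has a density $v_0\in L_1$. It follows that $\ell=\langle v,\cdot\rangle$ with $v=v_0/(f(1-f))\in L_1$. The function $G_0(f)+\langle v,\cdot-f\rangle$ is then one of those defining $\widehat G$, whence $\widehat G(f)\ge G_0(f)$.

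(ii) Take $g_s,e_s$ from (3.1), and put $a=\rho\chi_E/(1-s)$. Then $0\le a\le\theta/2\le g_s(1-g_s)$. Hence the simple function $a/(g_s(1-g_s))$ is a finite convex combination of signs $\sigma_j$. Applying (3.2) at $g_s$ to the sequences $\{\sigma_jr_n\}_n$, and using (i), we get $\limsup_n\widehat G(g_s+ar_n)\le\widehat G(g_s)$. Consequently,
$$\limsup_n\widehat G(f+\rho\chi_Er_n)\le(1-s)\widehat G(g_s)+s\widehat G(e_s).$$
By norm continuity, the right side tends to $\widehat G(f)$ as $s\downarrow0$. ∎

The radius in (ii) does not depend on $G$, which allows us to treat infinite systems. Let $I$ be countable and let $G_i$, $i\in I$, be convex set functions. Write $\mathbf G=(G_i)_{i\in I}$ and $\widehat{\mathbf G}=(\widehat G_i)_{i\in I}$.

**Definition 3.4.** A convex function $N:\mathbb R^I\to(-\infty,\infty]$ is *admissible* for $\mathbf G$ if the following hold, where $H=N\circ\widehat{\mathbf G}$ on $K^\circ$.

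- (N1) $N(y)\le\liminf_nN(y^n)$ whenever $y_i\le\liminf_ny^n_i$ for all $i$.
- (N2) $N(\mathbf G(\Omega))<\infty$ for all $\Omega\in\mathcal A$.
- (N3) If $f,g_n\in K^\circ$, $\sup_nH(g_n)<\infty$, and $\limsup_n\widehat G_i(g_n)\le\widehat G_i(f)$ for all $i$, then
$$\liminf_nN\bigl((1-s)\widehat{\mathbf G}(f)+s\widehat{\mathbf G}(g_n)\bigr)\le H(f)+o(s^2)\qquad(s\downarrow0).$$

For the rest of this section, $N$ is admissible. By (N1), $N$ is nondecreasing, and $H$ is convex and $w^*$-lower semicontinuous. By (N2) and Lemma 3.2, $H$ is finite and norm continuous.

A *box* is a set $Q=\{f\mid a\le f\le b\}$ with $a,b\in K^\circ$. A *vertex* of $Q$ is an $f\in Q$ with $f(x)\in\{a(x),b(x)\}$ almost everywhere.

**Lemma 3.5.** *Let $Q$ be a box, $f_0\in Q$ and $H(f_0)<c$. Every neighborhood $W$ of $f_0$ contains a vertex $f$ of $Q$ with $H(f)<c$.*

*Proof.* The function $H$ is bounded below on the compact set $Q$. So we can choose $\pi(f)=\max_{j\le k}|\langle v_j,f-f_0\rangle|$, with $v_j\in L_1$, such that $H+\pi\ge c$ on $Q\setminus W$. Choose $\delta>0$ with $H(f_0)+2\delta<c$. On $Q$, convergence in $L_2$ implies $w^*$-convergence. Theorem 2.5 therefore gives $w\in L_2$ with $\|w\|_2\le\delta$ such that
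$$H+\pi-\delta\|\cdot\|_2^2+\langle w,\cdot\rangle$$
attains its minimum on $Q$ at some $f$. Comparison with $f_0$ gives $H(f)+\pi(f)\le H(f_0)+2\delta<c$. Hence $f\in W$ and $H(f)<c$.

Suppose that $f$ is not a vertex. Then $a+\rho\le f\le b-\rho$ on a set $E$ of positive measure, for some $\rho>0$. Decrease $\rho$ so that Theorem 3.3(ii) applies and $H$ is bounded on the closed norm ball of radius $\rho$ about $f$. Let $x_n=\rho\chi_Er_n$, where $\{r_n\}$ is a $w^*$-null sequence of signs. By the convexity of the envelopes and (N3) with $g_n=f+x_n$,
$$\liminf_nH(f+sx_n)\le H(f)+o(s^2).$$
For $0<s\le 1$ we have $f+sx_n\in Q$, and
$$\pi(f+sx_n)\to\pi(f),\qquad\langle w,x_n\rangle\to0,\qquad\|f+sx_n\|_2^2\to\|f\|_2^2+s^2\rho^2m(E).$$
Minimality now gives $\delta\rho^2m(E)s^2\le o(s^2)$, which is impossible. ∎

This lemma controls only the envelopes. Convexity controls $G_i$ itself on all sets near a mixture of a set and its complement, so we move to such a mixture.

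**Lemma 3.6.** *Let $f\in K^\circ$ be simple with $H(f)<c$, and let $W$ be an open neighborhood of $f$. For $i\in I$ and $\eta>0$, there are $\Gamma\in\mathcal A$ and $0<\theta<\min\{\eta,\frac12\}$ such that $f'=(1-\theta)\chi_\Gamma+\theta\chi_{\Gamma^c}$ satisfies*
$$f'\in W,\qquad H(f')<c,\qquad(1-\theta)G_i(\Gamma)+\theta G_i(\Gamma^c)<\widehat G_i(f)+\eta .$$

*Proof.* Put $Jg=\theta+(1-2\theta)g$ and $G^\theta(\Gamma)=(1-\theta)G_i(\Gamma)+\theta G_i(\Gamma^c)$. The complements of the terms of a Morris sequence form a Morris sequence, so $G^\theta$ is convex. Call a convex combination $g=\sum_{j=1}^kp_j\chi_{\Gamma_j}$ with positive weights *good* if
$$Jg\in W,\qquad H(Jg)<c,\qquad\sum_jp_jG^\theta(\Gamma_j)<\widehat G_i(f)+\eta .$$
By Theorem 3.3(i) and the norm continuity of $H$, some representation of $f$ is good for all small $\theta$. Fix such a $\theta$, and take a good combination $g$ with $k$ minimal. It suffices to show that $k=1$.

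Suppose that $k\ge2$. Put $p=p_1+p_2$ and $e=\sum_{j\ge3}p_j\chi_{\Gamma_j}$. The box
$$\{J(e+ph)\mid\chi_{\Gamma_1\cap\Gamma_2}\le h\le\chi_{\Gamma_1\cup\Gamma_2}\}\subset K_\theta$$
contains $Jg$. By Lemma 3.5, it has vertices $J(e+p\chi_{E_n})\to Jg$ at which $H<c$. The sets $E_n$ form a Morris sequence for $(p_2/p,\Gamma_1,\Gamma_2)$, so
$$\limsup_n\,pG^\theta(E_n)\le p_1G^\theta(\Gamma_1)+p_2G^\theta(\Gamma_2).$$
For large $n$, the combination $e+p\chi_{E_n}$ is good and has $k-1$ terms, contrary to minimality. ∎

**Theorem 3.7.** *Let $N$ be admissible for a countable family $\mathbf G$ of convex set functions. Let $f\in K^\circ$ and $N(\widehat{\mathbf G}(f))<c$. Then every neighborhood of $f$ contains some $\chi_\Gamma$ with $N(\mathbf G(\Gamma))\le c$.*

*Proof.* Let $W_0$ be an open neighborhood of $f$. By norm continuity, it contains a simple $f_0\in K^\circ$ with $H(f_0)<c$. Let $i_1,i_2,\dots$ list each element of $I$ infinitely often. We construct simple functions $f_k\in K^\circ$ with $H(f_k)<c$, and open sets $W_k\ni f_k$.

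Given $f_{k-1}$ and $W_{k-1}$, put $\beta_k=\widehat G_{i_k}(f_{k-1})$ and
$$W'=\{g\in W_{k-1}\mid\widehat G_{i_k}(g)>\beta_k-1/k\}.$$
This is an open neighborhood of $f_{k-1}$. Lemma 3.6, with $i=i_k$ and $\eta=1/k$, gives
$$f_k=(1-\theta_k)\chi_{\Gamma_k}+\theta_k\chi_{\Gamma_k^c}\in W'.$$
Every sequence of sets converging to $f_k$ is a Morris sequence for $(\theta_k,\Gamma_k,\Gamma_k^c)$. By the convexity of $G_{i_k}$ and by (2.1), $f_k$ has an open neighborhood $W_k$, with closure in $W'$, such that
$$G_{i_k}(E)<\beta_k+1/k\quad\text{if }\chi_E\in W_k,\qquad\qquad\|g-\chi_{\Gamma_k}\|_1<1/k\quad\text{if }g\in W_k .$$

By compactness, the sets $W_k$ have a common point. It is the $L_1$-limit of $\chi_{\Gamma_k}$, so it is a characteristic function $\chi_\Gamma$. For $l\ge k$ we have $f_l\in W_k$, and hence
$$G_{i_k}(\Gamma)<\beta_k+1/k<\widehat G_{i_k}(f_l)+2/k .$$
Thus $G_i(\Gamma)\le\liminf_l\widehat G_i(f_l)$ for every $i$. By (N1), $N(\mathbf G(\Gamma))\le\liminf_lH(f_l)\le c$. ∎

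## 4. Lyapunov type theorems

Let $Y$ be a real Banach space, $C\subset Y$ a closed convex cone, and $C^*$ the cone of continuous linear functionals that are nonnegative on $C$.

**Definition 4.1.** A map $G:\mathcal A\to Y$ is *$C$-convex* if $\langle\lambda,G(\cdot)\rangle$ is convex for each $\lambda\in C^*$. It has the *mixing property* if every $(\alpha,\Omega,\Lambda)$ has a Morris sequence such that
$$\operatorname{dist}\bigl((1-\alpha)G(\Omega)+\alpha G(\Lambda)-G(\Gamma_n),\,C\bigr)\to0 .$$

The mixing property implies that $G(\mathcal A)+C$ has convex norm closure. For a vector measure and $C=\{0\}$, this is the conclusion of [6, 17].

Both proofs below start with the same reduction. If $\alpha\in\{0,1\}$ or $\Omega=\Lambda$, a constant sequence works. Otherwise, replace $X$ by $\Omega\triangle\Lambda$ with the normalized measure, and replace $G$ by
$$\Gamma\mapsto G((\Omega\cap\Lambda)\cup\Gamma)-(1-\alpha)G(\Omega)-\alpha G(\Lambda).$$
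This preserves the hypotheses of both theorems. So we may assume that
$$\Lambda=\Omega^c,\qquad(1-\alpha)G(\Omega)+\alpha G(\Omega^c)=0,\qquad h:=(1-\alpha)\chi_\Omega+\alpha\chi_{\Omega^c}\in K^\circ .$$
Given $\varepsilon>0$ and a neighborhood $W$ of $h$, it then suffices to find $\chi_\Gamma\in W$ with $\operatorname{dist}(-G(\Gamma),C)\le2\varepsilon$.

Let $T$ be a nonempty compact metric space. A *continuous convex system* on $T$ is a family $(G_t)_{t\in T}$ of convex set functions such that $t\mapsto G_t(\Omega)$ is continuous for each $\Omega$. A point of $T$ is *singular* if these functions of $t$, with $\Omega$ ranging over $\mathcal A$, are not equicontinuous there. We view the system as a map into $C(T)$, ordered by the cone of nonnegative functions.

**Theorem 4.2.** *A continuous convex system with countably many singular points has the mixing property.*

*Proof.* Make the reduction above, and suppose first that $T=\{t_1,t_2,\dots\}$ is countable. Put $\psi(t_j)=2^{-j}\varepsilon$ and
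$$N(y)=\sup_{t\in T}\,(y_t+\psi(t)).$$
Such weights are a standard device in polyhedral renorming, see [5]. Conditions (N1) and (N2) are clear, so $H$ is finite and norm continuous.

To verify (N3), fix $f\in K^\circ$ and put $y=\widehat{\mathbf G}(f)$. By (3.1),
$$y_t\le(1-s)\widehat G_t(g_s)+sH(e_s).$$
The right side is upper semicontinuous in $t$ by Theorem 3.3(i), and it tends to $y_t$ as $s\downarrow0$. Hence $y$ is upper semicontinuous, being an infimum of such functions.

There is $\gamma>0$ for which $P=\{t\mid y_t+\psi(t)>N(y)-\gamma\}$ is finite. Otherwise, there would be distinct points $\tau_n\to\tau$ with $y_{\tau_n}+\psi(\tau_n)\to N(y)$. Since $\psi(\tau_n)\to0$, this would give $y_\tau\ge N(y)$, contrary to $\psi(\tau)>0$.

Let $g_n$ be as in (N3), and put $M=\sup_nH(g_n)$. For all small $s$, all $n$ and all $t\notin P$,
$$(1-s)y_t+s\widehat G_t(g_n)+\psi(t)\le(1-s)(N(y)-\gamma)+sM\le N(y).$$
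For each of the finitely many $t\in P$, the upper limit in $n$ of the left side is at most $N(y)$. So (N3) holds. Since $\widehat{\mathbf G}(h)\le0$, we have $H(h)<\varepsilon$. Theorem 3.7 gives $\chi_\Gamma\in W$ with $G_t(\Gamma)\le\varepsilon$ for all $t$.

Now let $T$ be arbitrary, and put $d_G(t,t')=\sup_E|G_t(E)-G_{t'}(E)|\in[0,\infty]$. Let $D_\varepsilon$ be the set of points all of whose neighborhoods have $d_G$-diameter greater than $\varepsilon$. It is closed and consists of singular points. Every compact subset of $T\setminus D_\varepsilon$ has a finite $\varepsilon$-net for $d_G$.

If $D_\varepsilon$ is empty, let $T'$ be such a net for $T$. Otherwise, let $T'$ consist of $D_\varepsilon$ together with such a net in each of the sets
$$\{t\mid2^{-k}\le\operatorname{dist}(t,D_\varepsilon)\le2^{1-k}\},\qquad k\in\mathbb Z .$$
In both cases $T'$ is countable and compact, and it is an $\varepsilon$-net of $T$ for $d_G$. The first part, applied to $T'$, gives $\chi_\Gamma\in W$ with $G_t(\Gamma)\le2\varepsilon$ on all of $T$. ∎

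In particular, for any $\alpha$, two members of $\bigcap_t\{G_t<0\}$ have *some* Morris sequence inside this intersection. This much of the conjecture of [10] is true for these systems.

One cannot say *every* Morris sequence. On $T=\{0\}\cup\{1/k\mid k\in\mathbb N\}$, take $G_0=-\frac14$ and $G_{1/k}(E)=\int_Er_k\,dm-\frac14$, where the $r_k$ are $w^*$-null signs with $|\int r_k\,dm|<\frac14$. The sets $\{r_k=1\}$ form a Morris sequence for $(\frac12,\emptyset,X)$, and they eventually lie outside the intersection.

We turn to general cones, and consider the following condition on the norm of $Y$: for every $v\neq0$ and every weakly null sequence $\{w_n\}$,
$$\liminf_n\|v+sw_n\|\le\|v\|+o(s^2)\qquad(s\downarrow0). \tag{4.1}$$
It holds in $\ell_p$ for $2<p<\infty$, since there $\limsup_n\|v+sw_n\|^p\le\|v\|^p+s^p\sup_n\|w_n\|^p$.

**Theorem 4.3.** *Let $Y$ be a separable reflexive space satisfying (4.1), and let $C\subset Y$ be a closed convex cone. Every bounded $C$-convex map $G:\mathcal A\to Y$ has the mixing property.*

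*Proof.* Make the reduction above. Let $\{u_i\}_{i\in\mathbb N}$ be norm dense in $C^*$, and put $G_i=\langle u_i,G(\cdot)\rangle$ and $M=\sup_E\|G(E)\|$.

We first show that each $f\in K^\circ$ has a vector $z(f)\in Y$ with
$$\|z(f)\|\le M,\qquad\langle u_i,z(f)\rangle=\widehat G_i(f)\quad\text{for all }i .$$
For each $k$, the finite maximum $y\mapsto\max_{i\le k}(y_i-\widehat G_i(f))$ is admissible. Theorem 3.7 therefore gives sets $E_k$ with $\chi_{E_k}\to f$ and $\limsup_kG_i(E_k)\le\widehat G_i(f)$ for all $i$. Since $G_i(E_k)\ge\widehat G_i(\chi_{E_k})$ and $\widehat G_i$ is lower semicontinuous, $G_i(E_k)\to\widehat G_i(f)$. Any weak cluster point of $\{G(E_k)\}$ serves as $z(f)$.

With the convention $\inf\emptyset=\infty$, define the convex function
$$N(y)=\max\bigl\{\varepsilon,\ \inf\{\|v\|\mid v\in Y,\ \langle u_i,v\rangle\ge y_i\text{ for all }i\}\bigr\}.$$
By weak compactness, the infimum is attained when it is finite, and (N1) holds. By the bipolar theorem,
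$$N(\mathbf G(E))=\max\{\varepsilon,\operatorname{dist}(-G(E),C)\},$$
which gives (N2).

Let $f,g_n$ be as in (N3), and let $v$ attain the infimum for $\widehat{\mathbf G}(f)$. Pass to a subsequence along which $z(g_n)$ converges weakly to some $z$, and put $w_n=z(g_n)-z$. Then $\langle u_i,z\rangle\le\widehat G_i(f)$, so
$$\langle u_i,v+sw_n\rangle\ge(1-s)\widehat G_i(f)+s\widehat G_i(g_n).$$
Thus the value of $N$ in (N3) is at most $\max\{\varepsilon,\|v+sw_n\|\}$. If $v\ne0$, then (N3) follows from (4.1). If $v=0$, this maximum is $\varepsilon$ for small $s$, and (N3) holds again.

Finally, $H(h)=\varepsilon$, and Theorem 3.7 with $c=2\varepsilon$ gives the required set. ∎

## 5. Surrogate duality

Assume now that $C$ has nonempty interior. For $F:\mathcal A\to\mathbb R$ and $G:\mathcal A\to Y$, we study the problem
$$\begin{cases}\text{minimize }F(\Omega),\\ \text{subject to }G(\Omega)\in-C.\end{cases}$$
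The *Slater condition* asks for $\Omega_1$ with $G(\Omega_1)\in-\operatorname{int}C$. *Surrogate duality* is the equality
$$\inf\{F(\Omega)\mid G(\Omega)\in-C\}=\max_{\lambda\in C^*}\ \inf\{F(\Omega)\mid\langle\lambda,G(\Omega)\rangle\le0\}. \tag{5.1}$$
For a continuous convex system, the Slater condition reads $G_t(\Omega_1)<0$ for all $t$. The multipliers are then the finite positive Borel measures on $T$, and the surrogate constraint is $\int_TG_t(\Omega)\,d\lambda(t)\le0$.

Once the mixing property is known, the separation argument of [10] carries over.

**Lemma 5.1.** *If $G$ has the mixing property and satisfies the Slater condition, then (5.1) holds for every $w^*$-usc quasiconvex $F$.*

*Proof.* Let $\mu$ be the left side of (5.1), and put $\mathcal L=\{\Omega\mid F(\Omega)<\mu\}$. Every inner infimum on the right is at most $\mu$. It therefore suffices to find $\lambda\in C^*$ with $\langle\lambda,G(\Omega)\rangle>0$ for all $\Omega\in\mathcal L$. If $\mathcal L$ is empty, take $\lambda=0$.

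Otherwise, $O=G(\mathcal L)+\operatorname{int}C$ is a nonempty open set not containing $0$. It is convex. Indeed, let $\Omega,\Lambda\in\mathcal L$, and let $\{\Gamma_n\}$ be given by the mixing property. For $c\in\operatorname{int}C$ and large $n$,
$$(1-\alpha)G(\Omega)+\alpha G(\Lambda)+c\in G(\Gamma_n)+\operatorname{int}C,$$
while $\Gamma_n\in\mathcal L$ by quasiconvexity. Separating $0$ from $O$ gives a nonzero $\lambda\in C^*$ with $\langle\lambda,G(\cdot)\rangle\ge0$ on $\mathcal L$.

Let $\Omega_0\in\mathcal L$. Since $F$ is $w^*$-usc, $\mathcal L$ contains a ball about $\Omega_0$. Take $\alpha\in(0,1)$ smaller than its radius. By (2.1), the sequence given by the mixing property for $(\alpha,\Omega_0,\Omega_1)$ is eventually in $\mathcal L$. Hence
$$0\le(1-\alpha)\langle\lambda,G(\Omega_0)\rangle+\alpha\langle\lambda,G(\Omega_1)\rangle .$$
The last term is negative, so $\langle\lambda,G(\Omega_0)\rangle>0$. ∎

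**Theorem 5.2.** *Let $D$ be a Borel subset of a nonempty compact metric space $T$. The following are equivalent.*

(i) *$D$ is countable.*

(ii) *Equality (5.1) holds for every $w^*$-usc quasiconvex $F$ and every continuous convex system on $T$ that satisfies the Slater condition and has all its singular points in $D$.*

*In particular, (5.1) holds for all such $F$ and all continuous convex systems on $T$ with the Slater condition if and only if $T$ is countable.*

*Proof.* Theorem 4.2 and Lemma 5.1 show that (i) implies (ii).

Suppose that $D$ is uncountable. We adapt the standard counterexample $\Omega\mapsto\chi_\Omega\in L_2$ to Lyapunov's theorem. Let $B$ be the closed unit ball of $L_2^0=\{v\in L_2\mid\int v\,dm=0\}$, with its compact metrizable weak topology. The set $D$ contains a Cantor set $P$, and there is a continuous surjection $t\mapsto v_t$ from $P$ onto $B$ [8, Theorems 13.6 and 4.18].

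We extend this map by Dugundji's formula [3]. Take a locally finite partition of unity $\{\varphi_j\}$ on $T\setminus P$, and points $p_j\in P$ such that $\operatorname{dist}(t,p_j)\le3\operatorname{dist}(t,P)$ whenever $\varphi_j(t)>0$. Put $v_t=\sum_j\varphi_j(t)v_{p_j}$ for $t\notin P$. The extension takes values in $B$, is weakly continuous on $T$, and is norm continuous on $T\setminus P$. Define
$$F(\Omega)=m(\Omega),\qquad G_t(\Omega)=\langle v_t,\chi_\Omega\rangle+\tfrac12-m(\Omega).$$
This is a continuous convex system with all singular points in $P$, and $G_t(X)=-\frac12$.

If $a=m(\Omega)$, then $\max_t\langle v_t,\chi_\Omega\rangle=\sqrt{a(1-a)}$. So every feasible set satisfies
$$a(1-a)\le\sqrt{a(1-a)}\le a-\tfrac12 ,$$
and the primal value is at least $1/\sqrt2$.

On the other hand, let $\lambda\neq0$ be a positive measure, let $a\in(\frac12,1)$, and let $\chi_{\Gamma_n}$ converge to the constant $a$. By dominated convergence,
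$$\int_TG_t(\Gamma_n)\,d\lambda\to(\tfrac12-a)\lambda(T)<0,$$
while $F(\Gamma_n)\to a$. The multiplier $\lambda=0$ gives the value $0$. Hence the dual value is at most $1/2$, and (ii) fails.

The last assertion is the case $D=T$. ∎

We say that $Y$ has the *surrogate duality property* if (5.1) holds for every closed convex cone $C\subset Y$ with nonempty interior, every bounded $C$-convex $G$ with the Slater condition, and every $w^*$-usc quasiconvex $F$.

**Theorem 5.3.** *Let $Y$ be a separable reflexive Banach space.*

(i) *If some equivalent norm on $Y$ satisfies (4.1), then $Y$ has the surrogate duality property.*

(ii) *If $Y$ has a subspace isomorphic to $\ell_p$ for some $1<p\le2$, then it does not.*

*Proof.* Statement (i) follows from Theorem 4.3 and Lemma 5.1.

For (ii), write $Y=\mathbb R\oplus Y_0$, where $Y_0$ admits an embedding $U:\ell_p\to Y_0$ with $\|Uz\|\ge\|z\|_p$. Let $\{e_k\}$ be an orthonormal basis of $L_2^0$. Using the exponent of the Mazur map, put
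$$z(\Omega)=\bigl(|\langle e_k,\chi_\Omega\rangle|^{2/p}\bigr)_k,\qquad G(\Omega)=\bigl(\tfrac12-m(\Omega),\,Uz(\Omega)\bigr),$$
$$C=\{(t,y)\mid\operatorname{dist}(y,U(\ell_p^+))\le t\},\qquad F=m .$$
The point $(1,0)$ is interior to the closed convex cone $C$, so the Slater condition holds with $\Omega_1=X$. For $a=m(\Omega)$ we have $\|z(\Omega)\|_p^p=a(1-a)$, so $G$ is bounded. Since $z(\Omega)\ge0$, feasibility implies
$$a(1-a)\le\|z(\Omega)\|_p\le\operatorname{dist}(-Uz(\Omega),U(\ell_p^+))\le a-\tfrac12 .$$
The primal value is thus at least $1/\sqrt2$.

Let $\lambda=(\tau,y^*)\in C^*\setminus\{0\}$. Then $\tau>0$, and $u=U^*y^*$ is a nonnegative element of $\ell_q$, where $1/p+1/q=1$. We have $\langle\lambda,G(\Omega)\rangle=\phi(\chi_\Omega)$ with
$$\phi(f)=\tau\Bigl(\tfrac12-\int f\,dm\Bigr)+\sum_ku_k|\langle e_k,f\rangle|^{2/p}.$$
By the inequalities of Hölder and Bessel, the series converges uniformly on $K$. Since $2/p\ge1$, the function $\phi$ is convex and $w^*$-continuous, so $G$ is $C$-convex. Moreover, $\phi$ is negative at every constant $a\in(\frac12,1)$. Approximating these constants by characteristic functions shows that the dual value is at most $1/2$. ∎

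**Corollary 5.4.** *For $1<p<\infty$, the space $\ell_p$ has the surrogate duality property if and only if $p>2$. A separable reflexive space whose norm is $C^2$ away from the origin has the property if and only if it contains no isomorphic copy of $\ell_2$.*

*Proof.* By Theorem 5.3, it remains to find a copy of $\ell_2$ when such a $C^2$ norm violates (4.1) at some $v$ and $\{w_n\}$. The Hessian of the norm at $v$ is positive semidefinite, so its quadratic form is $\|Sw\|^2$ for a bounded operator $S$ into a Hilbert space. By Taylor's formula, $\liminf_n\|Sw_n\|>0$. A subsequence of the weakly null sequence $\{Sw_n\}$ is therefore equivalent to the basis of $\ell_2$. Along it, $\|\sum a_nw_n\|\ge c\|a\|_2$ for some $c>0$.

By [4], a separable space which has a bump function with locally Lipschitz derivative, and contains no copy of $c_0$, has an equivalent norm $|\cdot|$ whose derivative is Lipschitz on the unit sphere. This applies here. With $j(x)$ the derivative of $|\cdot|^2$ at $x$, there is a constant $L$ such that
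$$|x+y|^2\le|x|^2+\langle j(x),y\rangle+L|y|^2 .$$
By compactness, a further subsequence satisfies $|\langle j(x),w_n\rangle|\le2^{1-n}|x|$ on the span of $w_1,\dots,w_{n-1}$. The partial sums $x_n=\sum_{k\le n}a_kw_k$ then satisfy
$$|x_n|^2\le(1+4^{-n})|x_{n-1}|^2+(1+L|w_n|^2)a_n^2 .$$
Hence $\|\sum a_nw_n\|\le c'\|a\|_2$ for some $c'$, and the subsequence spans a copy of $\ell_2$. ∎

**Remark 5.5.** If $F$ is convex, the hypotheses of Lemma 5.1 on $G$ also give Lagrange duality:
$$\mu=\max_{\lambda\in C^*}\ \inf_{\Omega\in\mathcal A}\{F(\Omega)+\langle\lambda,G(\Omega)\rangle\}.$$
Indeed, $\mu$ is finite by Lemma 3.1. By the mixing property, the open set
$$\{(r,y)\mid r>F(\Omega),\ y\in G(\Omega)+\operatorname{int}C\text{ for some }\Omega\}$$
is convex. It can be separated from $(\mu,0)$, and the Slater condition makes the coefficient of $r$ positive. The Lagrange dual value never exceeds the surrogate dual value, so the two counterexamples above apply to Lagrange duality as well.

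**Remark 5.6.** Theorems 5.2 and 5.3 concern whole classes of systems. An individual system with uncountably many singular points may still have no duality gap. We have not decided whether boundedness can be dropped from Theorem 4.3, or which of the spaces outside both parts of Theorem 5.3 have the surrogate duality property.

## References

[1] J. H. Chou, W. S. Hsia and T. Y. Lee, *Epigraphs of convex set functions*, J. Math. Anal. Appl. 118 (1986), 247–254.

[2] J. Diestel and J. J. Uhl, Jr., *Vector Measures*, Math. Surveys 15, Amer. Math. Soc., Providence, 1977.

[3] J. Dugundji, *An extension of Tietze's theorem*, Pacific J. Math. 1 (1951), 353–367.

[4] M. Fabian, J. H. M. Whitfield and V. Zizler, *Norms with locally Lipschitzian derivatives*, Israel J. Math. 44 (1983), 262–276.

[5] V. P. Fonf, J. Lindenstrauss and R. R. Phelps, *Infinite dimensional convexity*, in: Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, Amsterdam, 2001, 599–670.

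[6] V. M. Kadets and G. Schechtman, *The Lyapunov theorem for $\ell_p$-valued measures*, St. Petersburg Math. J. 4 (1993), 961–966.

[7] D. Kalogerias and S. Pougkakiotis, *Strong duality in risk-constrained nonconvex functional programming*, arXiv:2206.11948.

[8] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, New York, 1995.

[9] M. A. Khan and N. Sagara, *Maharam-types and Lyapunov's theorem for vector measures on Banach spaces*, Illinois J. Math. 57 (2013), 145–169.

[10] D. Kuroiwa, G. M. Lee and S. Suzuki, *Surrogate duality for optimization problems involving set functions*, Linear Nonlinear Anal. 5 (2019), 269–277.

[11] H. C. Lai and L. J. Lin, *Optimality for set functions with values in ordered vector spaces*, J. Optim. Theory Appl. 63 (1989), 371–389.

[12] J. Lindenstrauss, *A short proof of Liapounoff's convexity theorem*, J. Math. Mech. 15 (1966), 971–972.

[13] R. J. T. Morris, *Optimal constrained selection of a measurable subset*, J. Math. Anal. Appl. 70 (1979), 546–562.

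[14] V. Mykhaylyuk, M. Popov, B. Randrianantoanina and G. Schechtman, *Narrow and $\ell_2$-strictly singular operators from $L_p$*, Israel J. Math. 203 (2014), 81–108.

[15] A. Novikova, *Lyapunov theorem for $q$-concave Banach spaces*, arXiv:1310.4663.

[16] C. Stegall, *Optimization of functions on certain subsets of Banach spaces*, Math. Ann. 236 (1978), 171–176.

[17] J. J. Uhl, Jr., *The range of a vector-valued measure*, Proc. Amer. Math. Soc. 23 (1969), 158–163.

[18] C. Zălinescu, *On several results about convex set functions*, J. Math. Anal. Appl. 328 (2007), 1451–1470.
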